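# A Short Proof of the Regret Bound for Online Relative Entropy Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the regret bounds of Zimin and Neu for O-REPS in episodic Markov decision processes with known transitions and adversarial losses. The proof establishes one elementary inequality about the update and sums it over the episodes. This inequality also covers the initialization, and its proof shows that the iterates are positive. No Bregman identity, projection theorem or duality is used. With $L$ layers, state space $\mathcal X$ and action space $\mathcal A$, the regret after $T$ episodes is at most $\sqrt{2L|\mathcal X||\mathcal A|T\log(|\mathcal X||\mathcal A|/L)}$ under bandit feedback and $L\sqrt{2T\log(|\mathcal X||\mathcal A|/L)}$ under full information. We start the algorithm from the occupancy measure of maximum entropy, as the original proof implicitly requires. This correction is needed: with the uniform initial policy printed in the original paper, we show that the stated bounds are false.

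## 1 Introduction

This paper concerns a learner who repeatedly traverses a known, layered Markov decision process (MDP) whose losses change arbitrarily from one episode to the next. Its performance is compared with that of the best fixed policy. Online learning in MDPs goes back to Even-Dar et al. [6]. Neu et al. [11] treated the layered case with bandit feedback, assuming that every policy reaches every state with positive probability. Zimin and Neu [14] removed this assumption with O-REPS, an online version of the policy search method of Peters et al. [12]. Their main theorem bounds the regret at learning rate $\eta$ by

$$\eta|\mathcal X||\mathcal A|T+\frac{L}{\eta}\log\frac{|\mathcal X||\mathcal A|}{L}. \tag{1}$$

The algorithm underlies much later work, including that of Jin et al. [9] on unknown transitions.

The proof in [14] quotes its central inequality from the theory of mirror descent. The simplest earlier arguments we know are those of Koolen et al. [10] for full information and Audibert et al. [1] for semi-bandit feedback (see also [3, Section 5.4]). They are written for combinatorial decision sets but carry over to MDPs. Both track a Bregman divergence through a multiplicative step and a projection, quote a generalized Pythagorean theorem for the projection, and estimate the initial divergence separately.

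We observe that a weaker fact about the projection suffices. It is linear in the comparator, follows in a few lines from $\log z\ge 1-1/z$, and applies to the first iterate exactly as it does to the others. The remaining steps are those of the analysis of Exp3 [2]. The ingredients are classical. In particular, the fact itself is a consequence of Csiszár's Pythagorean inequality [5], and we prove it by the mixing argument behind Topsøe's minimax characterization of maximum entropy [13] (see also [7]). Our contribution is to reduce the whole analysis to this one statement, and to show that the initialization printed in [14] has to be changed. Section 5 discusses both points. None of our proofs relies on a cited result.

Throughout, random quantities are set in boldface. Products, quotients, logarithms, exponentials and inequalities of vectors are coordinatewise, with $0\log 0=0$. A vector is *positive* if all its coordinates are. We write $N=|\mathcal X||\mathcal A|$.

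## 2 Problem definition

The finite state space $\mathcal X$ is partitioned into layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_L=\{x_L\}$, and the action set $\mathcal A$ is finite. Taking action $a$ in a state $x\in\mathcal X_k$ leads to a state of $\mathcal X_{k+1}$ drawn from the known distribution $P(\cdot|x,a)$. Loss functions $\ell_1,\dots,\ell_T:\mathcal X\times\mathcal A\to[0,1]$ are fixed in advance and hidden from the learner.

In episode $t$, the learner picks a policy, that is, an action distribution $\pi(\cdot|x)$ for each state. It follows this policy from $x_0$ to $x_L$ and pays $\ell_t(x,a)$ at each pair $(x,a)$ it visits. Under *bandit feedback* it sees only these payments. Under *full information* it sees all of $\ell_t$ after the episode.

States that no policy can reach play no role. We therefore index all vectors by the pairs $(x,a)$ with $x\ne x_L$ reachable, of which there are at most $N$. The *occupancy measure* $q^\pi(x,a)$ is the probability that policy $\pi$ visits $(x,a)$. It belongs to the set $\Delta$ of vectors $q\ge0$ satisfying

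$$\sum_a q(x_0,a)=1,\qquad \sum_a q(x,a)=\sum_{x',a'}P(x|x',a')\,q(x',a')\quad(x\neq x_0,x_L). \tag{2}$$

Conversely, induction over the layers shows that a positive $q\in\Delta$ is the occupancy measure of the policy $\pi^q(a|x)=q(x,a)/\sum_b q(x,b)$.

The equations (2) give each layer total mass one. Hence $\Delta$ is convex and compact, and each $q\in\Delta$ satisfies $q\le1$ and $\|q\|_1=L$. Moreover, $\Delta$ contains a positive vector, namely the occupancy measure of the uniform policy.

If the learner's policy in episode $t$ has occupancy measure $\mathbf q_t$, its expected regret is

$$\widehat{\mathfrak R}_T=\max_\pi\ \mathbb E\left[\sum_{t=1}^T\langle \mathbf q_t-q^\pi,\ell_t\rangle\right].$$

## 3 The algorithm: O-REPS

For a positive vector $w$, let $\Pi(w)$ be the minimizer over $p\in\Delta$ of the continuous, strictly convex function

$$F_w(p)=\langle p,\log(p/w)\rangle .$$

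Given $\eta>0$, O-REPS follows the policy $\pi^{\mathbf q_t}$ in episode $t$, where

$$\mathbf w_1\equiv \frac LN,\qquad \mathbf q_t=\Pi(\mathbf w_t),\qquad \mathbf w_{t+1}=\mathbf q_t\,e^{-\eta\hat{\boldsymbol\ell}_t}. \tag{3}$$

Under full information, $\hat{\boldsymbol\ell}_t=\ell_t$. Under bandit feedback,

$$\hat{\boldsymbol\ell}_t(x,a)=\frac{\ell_t(x,a)}{\mathbf q_t(x,a)}\,\mathbb I\{(x,a)\text{ is visited in episode }t\}.$$

Since $F_{\mathbf w_{t+1}}(p)=\eta\langle p,\hat{\boldsymbol\ell}_t\rangle+\langle p,\log(p/\mathbf q_t)\rangle$ and all elements of $\Delta$ have the same mass, this is exactly the update of [14, Equation (3)]. The first iterate $\mathbf q_1$ is the element of $\Delta$ with maximum entropy.

The following proposition is all we need to know about $\Pi$. Its positivity claim ensures that the policies and loss estimates above are well defined.

**Proposition 1.** *If $w$ is positive, then so is $p=\Pi(w)$, and*

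$$\langle q,\log(p/w)\rangle\ \ge\ L-\|w\|_1\qquad\text{for all }q\in\Delta .$$

*Proof.* Applying $\log z\ge1-1/z$ in each coordinate gives Gibbs' inequality

$$\langle u,\log(u/v)\rangle\ge\|u\|_1-\|v\|_1\qquad(u\ge0,\ v>0). \tag{4}$$

Take any $q\in\Delta$ such that $p+q$ is positive, and let $r=(1-s)p+sq\in\Delta$ with $0<s<1$. By (4), $\langle p,\log r\rangle\le\langle p,\log p\rangle$. Since $p$ minimizes $F_w$,

$$\begin{aligned}F_w(p)\le F_w(r)&=(1-s)\langle p,\log(r/w)\rangle+s\langle q,\log(r/w)\rangle\\&\le(1-s)F_w(p)+s\langle q,\log(r/w)\rangle .\end{aligned}$$

Rearranging and using (4) again, we obtain

$$\langle q,\log(r/w)\rangle\ \ge\ F_w(p)\ \ge\ L-\|w\|_1. \tag{5}$$

Now let $s\to0$, so that $r\to p$. Choosing $q$ positive shows that $p$ has no zero coordinate, since otherwise the left side of (5) would tend to $-\infty$. Thus (5) applies to every $q\in\Delta$, and its limit is the claim. □

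## 4 Analysis

We begin with bandit feedback. The bound below implies (1) for every $\eta$.

**Theorem 1.** *Under bandit feedback, for every $\eta>0$, algorithm (3) satisfies*

$$\widehat{\mathfrak R}_T\le\frac{\eta NT}{2}+\frac{L\log(N/L)}{\eta}.$$

*For $\eta=\sqrt{2L\log(N/L)/(NT)}$, the right side equals $\sqrt{2LNT\log(N/L)}$.*

*Proof.* Fix $q\in\Delta$. Proposition 1, applied to $\mathbf w_1$ (whose mass is at most $L$) and to $\mathbf w_{t+1}$ for $t=1,\dots,T$, gives

$$\begin{aligned}\langle q,\log\mathbf q_1\rangle+L\log(N/L)&\ge0,\\ \langle q,\log\mathbf q_{t+1}-\log\mathbf q_t\rangle+\eta\langle q,\hat{\boldsymbol\ell}_t\rangle&\ge\langle\mathbf q_t,1-e^{-\eta\hat{\boldsymbol\ell}_t}\rangle .\end{aligned}$$

Add these $T+1$ inequalities. The logarithms of the iterates telescope to $\langle q,\log\mathbf q_{T+1}\rangle\le0$. Using $1-e^{-z}\ge z-z^2/2$ for $z\ge0$ and dividing by $\eta$, we get

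$$\sum_{t=1}^T\langle\mathbf q_t-q,\hat{\boldsymbol\ell}_t\rangle\le\frac\eta2\sum_{t=1}^T\langle\mathbf q_t,\hat{\boldsymbol\ell}_t^{\,2}\rangle+\frac{L\log(N/L)}{\eta}. \tag{6}$$

Given the earlier episodes, $\mathbf q_t$ is determined and $(x,a)$ is visited with probability $\mathbf q_t(x,a)$. So $\hat{\boldsymbol\ell}_t$ has conditional mean $\ell_t$, and $\langle\mathbf q_t,\hat{\boldsymbol\ell}_t^{\,2}\rangle$ has conditional mean $\sum_{x,a}\ell_t(x,a)^2\le N$. Taking expectations in (6) finishes the proof. □

**Theorem 2.** *Under full information, for every $\eta>0$, algorithm (3) satisfies*

$$\widehat{\mathfrak R}_T\le\frac{\eta LT}{2}+\frac{L\log(N/L)}{\eta}.$$

*For $\eta=\sqrt{2\log(N/L)/T}$, the right side equals $L\sqrt{2T\log(N/L)}$.*

*Proof.* The derivation of (6) used only $\hat{\boldsymbol\ell}_t\ge0$. Apply it with $\hat{\boldsymbol\ell}_t=\ell_t$ and note that $\langle\mathbf q_t,\ell_t^2\rangle\le L$. □

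## 5 Conclusions

**Comparison with previous proofs.** Theorems 1 and 2 improve the tuned bounds of [14] by a factor of $\sqrt2$. This constant is already known from the combinatorial semi-bandit bound of Audibert et al. [1, Theorem 3]. The per-episode inequality that we sum also appears, written with divergences, in the analyses of Helmbold and Warmuth [8] and Koolen et al. [10]. The saving lies in what is needed to reach the bound.

| Task | Proof in [1, Theorems 2 and 3] | Present proof |
|---|---|---|
| Keeping the iterates positive | Theory of Legendre functions | Proposition 1 |
| One update | Three-point identity, Pythagorean theorem quoted from [4, Lemma 11.3], dual divergence | Proposition 1 |
| Initial term | First-order optimality condition, then Jensen's inequality | Proposition 1 |

The dual divergence can be avoided by direct calculation, as in [10], and the Pythagorean theorem can be traded for a first-order optimality condition. That condition still requires showing beforehand that the minimizer is positive, and the initial term still needs its own estimate. Here the single comparison (5) does all three jobs, and the objective is never differentiated.

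**Maximum entropy vs. the uniform policy.** Zimin and Neu [14] take $\mathbf q_1$ to be the occupancy measure of the uniform policy. Their proof then uses $D(q\|\mathbf q_1)\le R(q)-R(\mathbf q_1)$, where $R$ is the negative entropy and $D$ is its Bregman divergence. This inequality is equivalent to $\langle q-\mathbf q_1,\log\mathbf q_1\rangle\ge0$, which holds for all $q\in\Delta$ exactly when $\mathbf q_1$ has maximum entropy. The start in (3), which is also the one used in [1], is therefore the only start for which that step is valid.

The next result, proved in the supplementary material, quantifies the cost of starting from the uniform policy. It is not used in Section 4.

**Proposition 2.** *Let $K=\frac{L(L+1)}2\log|\mathcal A|$, and run O-REPS with $\mathbf q_1$ replaced by the occupancy measure of the uniform policy.*

*(a) The displayed bounds of Theorems 1 and 2 hold with $K$ in place of $L\log(N/L)$.*

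*(b) For every $L\ge2$, there are an MDP with $|\mathcal X|=2L$ and $|\mathcal A|=2$ and a constant loss sequence such that, under either feedback and for all $\eta>0$ and $T\ge1$,*

$$\widehat{\mathfrak R}_T\ge\frac{K-L\log4}{\eta+K/T}.$$

In the MDP of part (b), the learning rates prescribed in [14] are $\eta=\sqrt{(\log4)/(4T)}$ for bandit feedback and $\eta=\sqrt{(\log 4)/T}$ for full information. In both cases the bound claimed there equals $2L(\log4)/\eta$. As $T\to\infty$, the ratio of our lower bound to this quantity tends to $(L-3)/8$.

With the uniform start, both theorems of [14] therefore fail for $L\ge12$ and large $T$, and no constant factor repairs them. With the start in (3), they hold for every layered MDP, loss sequence and learning rate.

## Supplementary material

*Proof of Proposition 2(a).* Add only the $T$ update inequalities from the proof of Theorem 1. This yields (6) with $\langle q,\log(\mathbf q_{T+1}/\mathbf q_1)\rangle$ in place of $L\log(N/L)$.

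A path ending in a pair $(x,a)$ with $x\in\mathcal X_k$ involves $k+1$ actions. It is therefore at most $|\mathcal A|^{k+1}$ times as likely under any policy as under the uniform one. Summing over paths gives $\mathbf q_{T+1}(x,a)\le|\mathcal A|^{k+1}\mathbf q_1(x,a)$. Since $q$ has mass one on each layer,

$$\langle q,\log(\mathbf q_{T+1}/\mathbf q_1)\rangle\le\sum_{k=0}^{L-1}(k+1)\log|\mathcal A|=K.$$

The rest of both proofs is unchanged. □

*Proof of Proposition 2(b).* We use the standard "combination lock" MDP. Let $\mathcal A=\{0,1\}$, $g_0=x_0$, and $\mathcal X_k=\{g_k,b_k\}$ for $1\le k\le L-1$. For $k\le L-2$, the pair $(g_k,1)$ leads to $g_{k+1}$, and every other pair in layer $k$ leads to $b_{k+1}$. In every episode, the loss is $1$ on the pairs of layer $L-1$ other than $(g_{L-1},1)$, and $0$ elsewhere.

Always playing action $1$ costs nothing. Writing $\boldsymbol\rho_t=\mathbf q_t(g_{L-1},1)$, we therefore have

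$$\widehat{\mathfrak R}_T=\sum_{t=1}^T\mathbb E\langle\mathbf q_t,\hat{\boldsymbol\ell}_t\rangle=\sum_{t=1}^T(1-\mathbb E\boldsymbol\rho_t). \tag{7}$$

We bound $\langle\mathbf q_t,\log(\mathbf q_t/\mathbf q_1)\rangle$ from above and from below.

For the upper bound, let $p=\Pi(w)$. The limit of the first inequality in (5) says that $\langle q-p,\log(p/w)\rangle\ge0$ for all $q\in\Delta$. Since $p$ is positive and (2) consists of linear equations, $p-\varepsilon(q-p)$ also lies in $\Delta$ for small $\varepsilon>0$. Applying the inequality to this point shows that it is an equality. Together with $\mathbf w_{j+1}\le\mathbf q_j$, this gives

$$\begin{aligned}\langle q,\log(\mathbf q_{j+1}/\mathbf q_j)\rangle&\le\langle q,\log(\mathbf q_{j+1}/\mathbf w_{j+1})\rangle\\&=F_{\mathbf w_{j+1}}(\mathbf q_{j+1})\le F_{\mathbf w_{j+1}}(\mathbf q_j)=\eta\langle\mathbf q_j,\hat{\boldsymbol\ell}_j\rangle .\end{aligned}$$

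This holds for all $q\in\Delta$ on every realization, so we may sum over $j<t$ and then choose $q=\mathbf q_t$. Taking expectations and using (7), whose terms are nonnegative, we get

$$\mathbb E\langle\mathbf q_t,\log(\mathbf q_t/\mathbf q_1)\rangle\le\eta\,\widehat{\mathfrak R}_T\qquad(1\le t\le T). \tag{8}$$

For the lower bound, there are at most $4L$ coordinates, so (4) with $v\equiv1/4$ gives $\langle\mathbf q_t,\log\mathbf q_t\rangle\ge-L\log4$. Next, $\mathbf q_1(g_k,1)=2^{-(k+1)}$. Also $\mathbf q_t(g_k,1)\ge\boldsymbol\rho_t$, because the only path to $(g_{L-1},1)$ passes through $(g_k,1)$. Dropping the other terms of $\langle\mathbf q_t,\log(1/\mathbf q_1)\rangle$, which are nonnegative, we obtain

$$\langle\mathbf q_t,\log(\mathbf q_t/\mathbf q_1)\rangle\ge\boldsymbol\rho_t\sum_{k=0}^{L-1}(k+1)\log2-L\log4=K\boldsymbol\rho_t-L\log4. \tag{9}$$

Combining (8) and (9), averaging over $t$ and using (7) yields

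$$\eta\,\widehat{\mathfrak R}_T\ge K\left(1-\widehat{\mathfrak R}_T/T\right)-L\log4,$$

which rearranges to the claim. □
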